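# On Exact Inference for the Selected Treatment Mean when the Variance is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a two-stage adaptive design, $k$ treatments with normal responses are compared, and the one with the largest sample mean is sampled further. Exact procedures for the selected mean are usually built by conditioning on the selection. We ask whether anything can be gained by requiring exactness only unconditionally. For two treatments with a common unknown variance it can, since the naive $t$ interval is exact. We prove that for three treatments it cannot: every confidence set with exact unconditional coverage, and every median unbiased estimator, is exact conditionally on the selection and on the sample means of the dropped treatments. The same holds for every $k\ge2$ if the variances are unknown and unequal, or if the trial has a futility bound. In these models we obtain a uniformly best estimator among all median unbiased estimators, and we show that every exact confidence set has infinite expected length if there is no second stage. Under a common unknown variance, a single-stage exact interval with bounded scaled expected length exists if and only if $k=2$.

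*AMS 2010 SUBJECT CLASSIFICATIONS:* 62F07 · 62F10 · 62F25

## 1 Introduction

Many clinical trials begin with several candidate treatments and end with one. The data that selected the survivor overstate its effect, and the final analysis must allow for this. The analysis may be required to be correct conditionally on the treatment selected, or only on average over the selection. For a review of this distinction, see Neufeld et al. (2026).

Most of the literature on adaptive designs takes the conditional route. Putter and Rubinstein (1968) showed that single-stage data admit no unbiased estimator of the selected normal mean. Cohen and Sackrowitz (1989) added a second stage and derived the uniformly minimum variance conditionally unbiased estimator (UMVCUE). It was extended by Bowden and Glimm (2008), by Kimani et al. (2013) to trials with futility stopping, and by Robertson and Glimm (2019) and Masihuddin and Misra (2023) to unknown variances. Sampson and Sill (2005), Fithian et al. (2014) and Andrews et al. (2024) developed conditional tests, intervals and median unbiased estimators. Their optimality results compare conditionally valid procedures with one another.

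Conditioning has a price. Kivaranovic and Leeb (2021) showed that the usual single-stage conditional interval has infinite expected length. Hoff and Tokdar (2025), whose work is closest to ours, showed that this holds for every interval whose coverage is exact given the selected index. The usual remedy is to ask only for unconditional coverage, as in the hybrid intervals of Andrews et al. (2024) and the intervals of Zrnic and Fithian (2024) and Shi and Barber (2026). These guarantee coverage of *at least* the nominal level.

Can an unconditional procedure be *exact* without being conditional? Masihuddin and Misra (2023) suggest that it can. For two treatments with a common unknown variance, they show that the maximum likelihood estimator (MLE) has constant scaled risk and is minimax, although it ignores the selection. They also note that the minimal sufficient statistic is complete only after conditioning, so the usual completeness argument cannot answer the question.

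We show that their two-treatment model is exceptional. Unconditional exactness forces conditional exactness after any one of the following changes:

1. a third treatment is added (Theorem 3.1);
2. a futility bound is imposed, however low, for any $k$ (Theorem 4.1);
3. the variances are allowed to differ, for any $k$ (Theorem 4.2).

Thus, in these models, conditioning follows from exactness and need not be adopted as a separate principle. For $k\ge4$ with a common variance and no futility bound, we prove only the weaker statement that single-stage exact confidence sets have unbounded expected length.

Our use of complex analysis is in the spirit of Linnik (1968). We also borrow the idea of Boman and Quinto (1987) of combining Holmgren's theorem with the microlocal regularity of a Radon transform.

Section 2 gives the notation and treats two treatments. Section 3 deals with three treatments, and Section 4 with futility bounds and unequal variances. Section 5 derives the optimal estimator and the results on expected length.

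## 2 Exact inference for the selected treatment mean

We use the following notation:

- $\phi$ and $\Phi$: the $N(0,1)$ density and distribution function, with $\overline\Phi=1-\Phi$;
- $\phi_v$: the $N(0,v)$ density;
- $I(\cdot)$: the indicator function, with $x_+=\max(x,0)$ and $x_-=(-x)_+$;
- $M_i(y)=\max_{j\ne i}y_j$, for $y\in\mathbb R^k$;
- $C$: a finite constant that may change from line to line.

The *spectrum* of a tempered distribution is the support of its Fourier transform.

Treatment $i$ has $N(\mu_i,\sigma_i^2)$ responses, and $\mu$ ranges over $\mathbb R^k$, $k\ge2$. In stage 1, each treatment is given to $n_1\ge2$ subjects. The sample mean $\overline X_i$ has variance $v_i=\sigma_i^2/n_1$. Let $Q$ be the index of the largest sample mean. In stage 2, treatment $Q$ is given to $n_2\ge0$ further subjects, with sample mean $\overline Y$. Write $D$ for the data, $\theta$ for the parameter, $n=n_1+n_2$, and $d_M=(n_1\overline X_Q+n_2\overline Y)/n$ for the MLE.

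A bounded Borel function $\psi(D,t)$ is called *exact* if $\mathbb E_\theta\psi(D,\mu_Q)=0$ for all $\theta$. It is *conditionally exact* if, for all $\theta$,

$$\mathbb E_\theta\big[\psi(D,\mu_Q)\mid Q,(\overline X_j)_{j\ne Q}\big]=0\quad\text{a.s.}$$

A confidence set $\mathcal C$ of level $\gamma\in(0,1)$ corresponds to $\psi=I(t\in\mathcal C)-\gamma$. Randomized sets are covered by averaging over the randomization. An estimator $d$ is *$\gamma$-quantile unbiased* if $[d,\infty)$ is exact, and *median unbiased* if this holds with $\gamma=1/2$.

A trial with *futility bound* $c$ stops, and reports nothing, when $\overline X_Q\le c$. Exactness then refers to the trials that continue, so $\psi$ is multiplied by $I(\overline X_Q>c)$. If there is no bound, we put $c=-\infty$.

Fix the variances. For $y\in\mathbb R^k$ and $\mu_i=y_i$, define

$$W_i(y)=\mathbb E\big[\psi(D,\mu_i)I(Q=i)\mid\overline X_j=y_j,\ j\ne i\big].$$

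This does not depend on the other means, because the dropped treatments are not sampled again. Clearly,

$$|W_i(y)|\le C\,\overline\Phi\big((M_i(y)-y_i)/\sqrt{v_i}\big).\tag{2.1}$$

Let $P_j$ denote convolution with $\phi_{v_j}$ in the $j$th coordinate. Put $P_J=\prod_{j\in J}P_j$ and $P_{-i}=\prod_{j\ne i}P_j$. Exactness says that

$$\sum_{i=1}^kP_{-i}W_i=0.\tag{2.2}$$

**Lemma 2.1.** If $\psi$ is exact, and every $W_i$ vanishes almost everywhere for each variance vector in the model, then $\psi$ is conditionally exact.

*Proof.* The function $P_{-j}W_j(\mu)$ vanishes whenever $\mu_j$ lies outside a null set. Fix any value of $\mu_i$. By (2.2), $P_{-i}W_i=0$ for almost all values of the other means. By continuity this holds for all their values. Completeness of the normal family now gives the result. ∎

**Lemma 2.2.**

(a) Let $f$ be holomorphic near a closed coordinate quadrant of $\mathbb C$. If $|f|\le1$ on the boundary and $|f(z)|\le Ce^{C(\operatorname{Re}z)^2}$ inside, then $|f|\le1$ inside.

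(b) Let $S$ be a tempered distribution on $\mathbb R$ and let $\delta>0$. If $\langle S,e^{tx-\delta x^2}\rangle$ is bounded as $t\to-\infty$, then $S=0$ on $(-\infty,0)$. In particular, if $|S*\phi_v(t)|\le C\overline\Phi((c-t)/\sqrt v)$, then $S=0$ on $(-\infty,c)$.

*Proof.* (a) Take the first quadrant. The function $f(z)e^{i\varepsilon z^2}$ is bounded in a sector adjacent to the imaginary axis. The remaining sector has angle less than $\pi/2$, so the Phragmén–Lindelöf principle bounds it there too. Hence it is bounded by 1. Let $\varepsilon\to0$.

(b) Write $S=S_1+S_2$, with supports in $(-\infty,1]$ and $[0,\infty)$. Let $L_j(t)=\langle S_j,e^{tx-\delta x^2}\rangle$. Since $L_2$ is polynomially bounded for $\operatorname{Re}t\le0$, so is $L_1$ on the negative axis. For some $m$,

$$|L_1(t)|\le C(1+|t|)^me^{(\operatorname{Re}t)^2/4\delta}.$$

By (a), applied after division by a power of $t-1$, the function $L_1$ is polynomially bounded for $\operatorname{Re}t\le0$. For $\operatorname{Re}t\ge0$ it is at most $C(1+|t|)^me^{\operatorname{Re}t}$. The Paley–Wiener–Schwartz theorem shows that $S_1$ is supported in $[0,1]$. ∎

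### 2.1 The case of two treatments

Let $k=2$ and $\sigma_1=\sigma_2=\sigma$, with no futility bound. Let $\epsilon_1,\epsilon_2,\epsilon$ be the errors of $\overline X_1,\overline X_2,\overline Y$. The map

$$(\epsilon_1,\epsilon_2,\epsilon)\mapsto(-\epsilon_2,-\epsilon_1,-\epsilon)$$

preserves their joint law and preserves $Q$. Applying it on $\{Q=2\}$ shows that $|d_M-\mu_Q|$ has the law of $|N(0,\sigma^2/n)|$. This symmetry is known; see Benjamini et al. (2019) and Lemma 2.2 of Masihuddin and Misra (2022).

The pooled variance within treatments and stages is independent of $(Q,d_M)$. So the naive $t$ interval centred at $d_M$ is exact, and its expected length is a constant multiple of $\sigma$. It is not conditionally exact, since its coverage given $Q=1$ tends to zero as $\mu_1-\mu_2\to-\infty$.

## 3 Three treatments with a common unknown variance

For a locally bounded function $f(y,u)$ on $\mathbb R^d\times\mathbb R$ that vanishes for $u<0$, define

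$$\mathcal R_lf(y,u)=\int f\big(y_1,\dots,y_{l-1},x,y_{l+1},\dots,y_d,\ u-\tfrac12(x-y_l)^2\big)\,dx.$$

Define $\mathcal R_J$ and $\mathcal R_{-i}$ as products, as before. Under the Laplace transform in $u$, the operator $\mathcal R_l$ becomes a Gaussian convolution.

The first lemma is the classical uniqueness argument for spherical means (Courant and Hilbert, 1962, Chapter VI).

**Lemma 3.1.** Let $B$ be continuous, and suppose that $\mathcal R_Jf(\mu,u)=0$ a.e. on $\{u<B(\mu)\}$. Then $f(y,u)=0$ a.e. on the set where $u+\frac12|y-\mu|^2<B(\mu)$ for some $\mu$ that agrees with $y$ outside $J$.

*Proof.* For $j\in J$ we have, as distributions,

$$\partial_{\mu_j}\mathcal R_Jf=\partial_u\mathcal R_J(y_jf)-\mu_j\partial_u\mathcal R_Jf.$$

So $\mathcal R_J(y_jf)$ is independent of $u$ on $\{u<B\}$. It vanishes for $u<0$, and hence on all of that set. By induction, $\mathcal R_J(pf)=0$ there for every polynomial $p(y_J)$. The integrals are over bounded sets, so the Weierstrass theorem applies. ∎

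Let $WF(f)$ denote the analytic wave front set of $f$. We write its elements as $(y,u;a,1)$, where $(a,1)$ is the covector. We use the following facts from Hörmander (1990, Sections 8.4 and 8.5).

- **(W1)** $WF(f)$ is closed, is locally determined, and lies over the support of $f$. Also, $WF(f+g)\subset WF(f)\cup WF(g)$, and differentiation does not enlarge it.
- **(W2)** The wave front set of a pull-back by an analytic submersion lies in the pull-back of the wave front set. After integrating a properly supported distribution over a variable, only covectors with zero component in that variable can survive.
- **(W3)** If the spectrum of a tempered distribution misses an open cone, then its wave front set contains no covector in that cone.
- **(W4)** (Holmgren's theorem.) If $\Psi$ has a locally Lipschitz gradient and $\Psi(y)-u$ attains its maximum over $\operatorname{supp}f$ at $(y,u)$, then $(y,u;-\nabla\Psi(y),1)\in WF(f)$.

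**Lemma 3.2.** Let $e_l$ be the $l$th unit vector. Then $(y,u;a,1)\in WF(f)$ if and only if $(y-a_le_l,\ u+\frac12a_l^2;\ a,1)\in WF(\mathcal R_lf)$.

*Proof.* The "if" part is (W2). By that part, in proving the converse we may multiply $f$ by a smooth compactly supported function equal to 1 near $(y,u)$.

Suppose the second point is not in $WF(\mathcal R_lf)$. Choose $\alpha<y_l-a_l<\beta$. Suppressing the other coordinates, put

$$g(x,u')=\int_\alpha^\beta\mathcal R_lf\big(m,\ u'+\tfrac12(x-m)^2\big)\,dm.$$

By (W2), $(y,u;a,1)\notin WF(g)$. In the coordinates $x$ and $p=u'+x^2/2$,

$$g(x,p)=\int_\alpha^\beta\!\int f(x+r,p+mr)\,dr\,dm.$$

This is a convolution whose Fourier multiplier, for $\eta>0$, is $2\pi\eta^{-1}I(\alpha<-\xi/\eta<\beta)$. In these coordinates our covector has $(\xi,\eta)=(a_l-y_l,1)$. So the spectrum of $\partial_pg-2\pi if$ misses a cone around it. By (W3) and (W1), $(y,u;a,1)\notin WF(f)$. ∎

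**Theorem 3.1.** Let $k=3$, and let $\sigma_1=\sigma_2=\sigma_3$ be unknown. For any $n_2\ge0$, every exact $\psi$ is conditionally exact.

*Proof.* Put $\tau=n_1/\sigma^2$. On $\{Q=i\}$, the data are a fixed linear function of $\mu_i$, the other two sample means, and a vector $E$ of $N\ge2$ independent $N(0,1/\tau)$ errors, with $E_1=\overline X_i-\mu_i$. Integrating over the spheres $|E|^2=2u$ gives

$$W_i(y)=\tau^{N/2}\int_0^\infty e^{-\tau u}w_i(y,u)\,du,$$

where $w_i$ does not depend on $\tau$ and

$$|w_i|\le Cu_+^{N/2-1}I(u>0),\qquad w_i=0\ \text{ if }\ 2u<(M_i(y)-y_i)_+^2.\tag{3.1}$$

Since (2.2) holds for every $\tau$, uniqueness of Laplace transforms gives

$$\sum_{i=1}^3\mathcal R_{-i}w_i=0\quad\text{a.e.}\tag{3.2}$$

Steps 1 to 3 use (3.2) to confine the supports. Steps 4 and 5 separate its terms.

**Step 1: a first bound on the support of $w_1$.** Put $d_j=y_1-y_j$, $s=d_2+d_3$ and $\Delta=d_2-d_3$. For $0<b\le1$, let $\Sigma_b=\{(b+2)|\Delta|<bs\}$ and

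$$\Psi_b(y)=\begin{cases}\dfrac{s^2}{4(b+2)}-\dfrac{\Delta^2}{4b},&y\in\Sigma_b,\\[2mm] \frac12\big(\min(d_2,d_3)\big)_+^2,&\text{otherwise.}\end{cases}$$

The two expressions and their gradients agree on the boundary of $\Sigma_b$, so $\nabla\Psi_b$ is Lipschitz. As $b\to0$, $\Psi_b\to\frac12(y_1-M_1(y))_+^2$.

By (3.1), $\mathcal R_{-j}w_j(\mu,u)=0$ for $j=2,3$ when $u<\frac14(\mu_1-M_1(\mu))_+^2$. By (3.2), the same holds for $j=1$. Apply Lemma 3.1 with $\mu_1=y_1$ and the following choices:

- in $\Sigma_1$, take $\mu_2=\mu_3=y_1-2s/3$;
- if $0<2d_2\le d_3$, take $\mu_2=y_1-2d_2$ and $\mu_3=y_3$;
- if $0<2d_3\le d_2$, make the symmetric choice.

This gives $u\ge\Psi_1(y)$ on $\operatorname{supp}w_1$.

**Step 2: the sharp bound.** We show that

$$w_i=0\quad\text{if}\quad2u<(y_i-M_i(y))^2.\tag{3.3}$$

By symmetry, take $i=1$. Let $(y,u;a,1)\in WF(w_1)$. By Lemma 3.2 and (3.2), for $j=2$ or $j=3$ the point

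$$\big(y+a_1e_1-a_je_j,\ u-\tfrac12a_1^2+\tfrac12a_j^2\big)$$

lies in $\operatorname{supp}w_j$. Put $\ell_j=d_j+a_1$. Then (3.1) gives

$$(\ell_j+a_j)_+^2-a_j^2\le2u-a_1^2\quad\text{for } j=2\text{ or }j=3.\tag{3.4}$$

Fix $b_0\in(0,1)$ and $\kappa\in[1-b_0^2/8,1)$, and let $b\in[b_0,1]$. We first check that (3.4) fails by a uniform margin when $y\in\Sigma_b$, $u=\kappa\Psi_b(y)$ and $a=-\kappa\nabla\Psi_b(y)$. Put

$$p_2=\frac{s}{2(b+2)}-\frac\Delta{2b},\qquad p_3=\frac{s}{2(b+2)}+\frac\Delta{2b},\qquad p=p_2+p_3.$$

These are positive, and

$$a=\kappa(-p,p_2,p_3),\qquad\ell_2=bp_3+(1-\kappa)p,\qquad\ell_3=bp_2+(1-\kappa)p.$$

Euler's identity gives $2u-a_1^2=a_2\ell_2+a_3\ell_3$. So for $j=2$, the left side of (3.4) exceeds the right side by

$$\ell_2^2+\kappa(1-\kappa)p(p_2-p_3)\ge(1-\kappa)^2p^2.\tag{3.5}$$

The inequality is clear if $p_2\ge p_3$. Otherwise it follows from $\ell_2^2\ge b^2p^2/4\ge2(1-\kappa)p^2$. The case $j=3$ is symmetric.

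Now suppose that $u\ge\kappa\Psi_b$ on $\operatorname{supp}w_1$, as Step 1 shows for $b=1$. Let $b_0\le b'<b$ with $b-b'\le\delta$. Fix a smooth compactly supported $\chi:\mathbb R^3\to[0,1]$ equal to 1 near the origin, and put

$$\Psi=\kappa\Psi_b+\kappa\chi(y/L)(\Psi_{b'}-\Psi_b).$$

If $\Psi-u$ is positive somewhere on $\operatorname{supp}w_1$, it attains a positive maximum there, at a point with $y\in\Sigma_b$ and $|y|\le CL$. At that point,

$$|\Psi-\kappa\Psi_b|\le C\delta s^2,\qquad|\nabla\Psi-\kappa\nabla\Psi_b|\le C\delta s,$$

with $C$ independent of $L$ and $b$. By (W4), (3.4) holds with $a=-\nabla\Psi$ and $u<\Psi$. This contradicts (3.5) if $\delta=\delta(b_0,\kappa)$ is small enough.

Letting $L\to\infty$, we get $u\ge\kappa\Psi_{b'}$ on $\operatorname{supp}w_1$. Finitely many such steps reach $b_0$. Let $\kappa\to1$ and then $b_0\to0$. Together with (3.1), this proves (3.3).

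**Step 3: grouping by the two leading treatments.** For $\{i,j,l\}=\{1,2,3\}$, put

$$w_{ij}=w_iI(y_j>y_l),\qquad U_l=\mathcal R_jw_{ij}+\mathcal R_iw_{ji}.$$

Then (3.2) reads $\sum_l\mathcal R_lU_l=0$. We claim that

$$U_3=0\quad\text{if}\quad2u<(y_1-y_3)^2+(y_2-y_3)^2.\tag{3.6}$$

Let $A_3=\{x:x_3\ge x_1,\ x_3\ge x_2\}$. By (3.3), $\mathcal R_1U_1$ and $\mathcal R_2U_2$ vanish at $(\mu,u)$ when $2u<\operatorname{dist}(\mu,A_3)^2$. Hence so does $\mathcal R_3U_3$.

Put $\alpha=(y_1-y_3)_+$, $\beta=(y_2-y_3)_+$ and $\mu=(y_1,y_2,y_3-\alpha-\beta)$. The point of $A_3$ nearest to $\mu$ is $(y_1-\alpha,y_2-\beta,y_3)$. So Lemma 3.1 shows that $U_3=0$ when $2u<\alpha^2+\beta^2$.

Fix $y_3$ outside a null set and translate it to 0. Regard $U_3$ as a function of $y=(y_1,y_2)$ and $u$. Put $H=|y|^2/2-u$ and $s=y_1+y_2$. We have shown that

$$H\le\tfrac12\big((y_1)_-^2+(y_2)_-^2\big)\quad\text{on }\operatorname{supp}U_3,\tag{3.7}$$

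and we must show that $H\le0$ there.

Let $(y,u;a,1)\in WF(U_3)$. By Lemma 3.2 and (3.3), for some $l\in\{1,2\}$ the number $t=y_l+a_l$ satisfies

$$t\ge0,\qquad(y_1-t)^2+(y_2-t)^2\le2u.$$

In particular, $H\le ts$.

Suppose that $H=h>0$ at a point $(y^0,u^0)$ of the support. Put $K(y)=\sum_j(y_j^0-y_j)_+^4$. By (3.7), $H-\varepsilon s-K$ attains its maximum over the support. For small $\varepsilon>0$, this maximum is at least $h/2$.

At the maximizer, (W4) gives $t=\varepsilon+\partial_lK\le\varepsilon$, so $H\le\varepsilon s_+$. The maximum is therefore at most $\varepsilon s_--K\le\varepsilon\sup(s_--K)$. The supremum is finite, so this is a contradiction for small $\varepsilon$. Hence (3.6) holds, as do its permutations.

**Step 4: a bound on the spectrum.** Choose units so that $\tau=1$. By (3.3), (3.6) and their permutations, we can write

$$W_iI(y_j>y_l)=\phi(y_i-y_j)g_{ij}(y),$$

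$$\frac1{\sqrt{2\pi}}\int_0^\infty e^{-u}U_l\,du=\phi(y_i-y_l)\phi(y_j-y_l)F_l(y),$$

where $g_{ij}$ and $F_l$ are real and polynomially bounded. By (2.1), $g_{ij}\to0$ as $y_i\to-\infty$.

Again fix $y_3$ and translate it to 0. The definition of $U_3$ gives

$$F_3(y_1,y_2)=\int_0^\infty e^{x(y_1+y_2)-x^2}\{g_{12}(y_1,x)+g_{21}(x,y_2)\}\,dx.$$

Let $h(t)=\int\chi(\omega)e^{i\omega t}d\omega$, where $\chi$ is smooth and supported in $[\alpha,\beta]$. Put $\Lambda(s)=\int F_3(t,s-t)h(t)\,dt$. Then $\Lambda=B_1+B_2$, where

$$B_1(s)=\int_0^\infty\! e^{xs-x^2}\!\int g_{12}(t,x)h(t)\,dt\,dx,$$

$$B_2(s)=\int_0^\infty\! e^{xs-x^2}\!\int g_{21}(x,t)h(s-t)\,dt\,dx.$$

Both are entire, and for some $m$,

$$|B_1(s)|+\frac{|B_2(s)|}{\max(e^{-\alpha\operatorname{Im}s},e^{-\beta\operatorname{Im}s})}\le C(1+|s|)^me^{(\operatorname{Re}s)_+^2/4}.\tag{3.8}$$

On the real axis $\Lambda$ is polynomially bounded, because $F_3$ is. Apply Lemma 2.2(a) in the two right quadrants, after dividing by a power of $1+s$ and an exponential. This yields, for some $m'$,

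$$|\Lambda(s)|\le C(1+|s|)^{m'}\max(1,e^{-\alpha\operatorname{Im}s},e^{-\beta\operatorname{Im}s}).$$

So the spectrum of $\Lambda$ lies in the convex hull of $\{0,\alpha,\beta\}$.

A frequency $(\xi_1,\xi_2)$ of $F_3$ contributes the frequency $\xi_2$ to $\Lambda$, with weight $2\pi\chi(\xi_2-\xi_1)$. Since $\chi$ is arbitrary, $\xi_2$ lies between 0 and $\xi_2-\xi_1$ throughout the spectrum of $F_3$. That is, the spectrum lies in $\{\xi_1\xi_2\le0\}$. The same holds for $F_1$ and $F_2$ in their own pairs of variables.

**Step 5: conclusion.** Undo the translation and put $s=\mu_1+\mu_2+\mu_3$. The identity $\sum_l\mathcal R_lU_l=0$ gives, for almost all $\mu$,

$$\int_{\mathbb R}e^{xs-3x^2/2}\{F_1(x,\mu_2,\mu_3)+F_2(\mu_1,x,\mu_3)+F_3(\mu_1,\mu_2,x)\}\,dx=0.$$

Fix $s$ and substitute $\mu_3=s-\mu_1-\mu_2$. A frequency $(\xi_1,\xi_3)$ of $F_2$ becomes $(\xi_1-\xi_3,-\xi_3)$. The product of these two entries is nonnegative, by Step 4. The same is true for $F_1$.

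So testing in $(\mu_1,\mu_2)$ against a Schwartz function $\zeta$ with compact spectrum in $\{\xi_1\xi_2<0\}$ leaves

$$\int e^{xs-3x^2/2}\langle F_3(\cdot,\cdot,x),\zeta\rangle\,dx=0$$

for almost all $s$. Hence, for almost every $y_3$, the spectrum of $F_3$ lies on the two axes.

Return to Step 4 with $0<\alpha<\beta$. The spectrum of $\Lambda$ now lies in $\{0\}\cup[\alpha,\beta]$. So, for some polynomial $p$, $\Lambda-p$ decays exponentially along the positive imaginary axis. By (3.8), $B_2$ does too, and hence so does $B_1-p$.

But $B_1-p$ is polynomially bounded in $\operatorname{Re}s\le0$. A nonzero holomorphic function with this property satisfies $\int\log|f(it)|\,(1+t^2)^{-1}dt>-\infty$. Therefore $B_1=p$. Since $B_1(s)\to0$ as $s\to-\infty$, we get $B_1=0$.

It follows that, for almost every $x$, the real function $g_{12}(\cdot,x)$ has no positive frequencies. Its spectrum is then contained in $\{0\}$, so it is a polynomial. It tends to zero at $-\infty$, so it vanishes. By symmetry all the $W_i$ vanish a.e., and Lemma 2.1 completes the proof. ∎

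**Remark 3.1.** To show that the $W_i$ vanish a.e., we needed (2.2) only for almost every $\mu$ at each $\sigma$. The proof also allows the data to contain further independent $N(0,\sigma^2)$ variables, since these only increase $N$.

## 4 Futility bounds and unequal variances

### 4.1 Trials with a futility bound

**Lemma 4.1.** Let $k\ge1$ and $c\in\mathbb R$. Suppose that $W_1,\dots,W_k$ satisfy (2.2) a.e., and satisfy (2.1) with $M_i$ replaced by $\max(M_i,c)$. Then every $W_i$ vanishes a.e.

*Proof.* Take $c=0$, and fix $0<\varepsilon<\min_j1/(2v_j)$. For $\lambda\in\mathbb R^k$, let $f_\lambda(z)=\exp(\lambda\cdot z-\varepsilon\sum z_j^2)$. Each $P_J^{-1}f_\lambda$ is a Gaussian function, so (2.2) gives

$$\sum_i\int W_i\,P_i^{-1}f_\lambda\,dy=0.\tag{4.1}$$

We represent each term by a measure on $\mathbb C^k$. Fix $(y_j)_{j\ne i}$ and put $m=\max(M_i(y),0)$. Split the $y_i$ axis into $J_0=(-\infty,m+1)$ and $J_r=[m+r,m+r+1)$, $r\ge1$. By Mills' inequality,

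$$W_i\,I(y_i\in J_r)=\phi_{v_i}(y_i-m-r)\,g_r(y_i-m-r),$$

where the $g_r$ are uniformly bounded in $L^2(\mathbb R)$. Write $g_r(t)=\int\widehat g_r(s)e^{ist/v_i}ds$, and use the identity

$$\phi_v(t)e^{ist/v}=e^{-s^2/2v}\phi_v(t-is).$$

By Parseval's formula, this piece contributes $\int\widehat g_r(s)e^{-s^2/2v_i}f_\lambda(z)\,ds$, where $z_i=m+r+is$ and $z_j=y_j$ for $j\ne i$.

So the $i$th term of (4.1) equals $\int e^{\lambda\cdot z}d\nu_i$, where $\nu_i$ is a complex measure carried by

$$K_i=\{z:\ z_i\notin\mathbb R,\ \operatorname{Re}z_i\ge0,\ \text{ and }z_j\in\mathbb R,\ z_j\le\operatorname{Re}z_i\text{ for }j\ne i\}.$$

Moreover, $\int e^{\delta|z|^2}d|\nu_i|<\infty$ for some $\delta>0$.

Call a measure on $\bigcup K_i$ *null* if it has such Gaussian decay and annihilates every $e^{\lambda\cdot z}$. Thus $\sum\nu_i$ is null. Let $\mathcal A$ be the set of bounded Borel functions whose product with every null measure is null. It is an algebra, closed under bounded pointwise limits.

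Let $\nu$ be null. Fix $\lambda_l$ for $l\ne j$, and project $\exp(\sum_{l\ne j}\lambda_lz_l)\,\nu$ onto the $z_j$ plane. The projection is carried by $(-\infty,0)\cup\{\operatorname{Re}z\ge0\}$. The Laplace transform of its part on the half-plane is bounded as $\lambda_j\to-\infty$. Hence so is that of its part on $(-\infty,0)$, which therefore vanishes by Lemma 2.2(b).

Put $z^+=z$ if $\operatorname{Re}z\ge0$, and $z^+=0$ otherwise. It follows that $e^{-tz_j^+}\in\mathcal A$ for $t\ge0$. Integrating against $e^{-t}dt$ gives $q_j=1/(1+z_j^+)\in\mathcal A$.

We now use the separation device of Kallin (1965). Let $\mathbb D$ be the closed disc with diameter $[0,1]$. For $j\ne1$, the function $q_j-q_1$ maps

- $K_1$ into $\mathbb D\setminus\{0\}$;
- $K_j$ into $-\mathbb D$;
- every other $K_l$ into $[-1,1]$.

The set $\mathbb D\cup(-\mathbb D)$ has connected complement. By Mergelyan's theorem, the function equal to $w^{1/r}$ on $\mathbb D$ and to 0 on $-\mathbb D$ is a uniform limit of polynomials in $w$. Letting $r\to\infty$ gives $I(\operatorname{Re}(q_j-q_1)>0)\in\mathcal A$.

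The product of these indicators over $j\ne1$ is the indicator of $K_1$. So $\nu_1$ is null, and the first term of (4.1) vanishes for every $\lambda$. Hence $W_1=0$ a.e., and similarly for the others. ∎

Lemmas 4.1 and 2.1 give the following result at once.

**Theorem 4.1.** Let $k\ge2$, with known or unknown variances. Every exact $\psi$ that vanishes on $\{\overline X_Q\le c\}$, for some real $c$, is conditionally exact.

### 4.2 Unequal unknown variances

**Theorem 4.2.** Let $k\ge2$, and let $J$ be a nonempty proper subset of $\{1,\dots,k\}$. Suppose the model is closed under multiplying $(\sigma_i^2)_{i\in J}$ by a common positive constant. Then every exact $\psi$ is conditionally exact. In particular, this holds when the variances are unknown and unrestricted.

*Proof.* Let $J'$ be the complement of $J$. Fix a variance vector, and multiply its $J$ components by $s$. Each $W_i(y;s)$ is the integral of a bounded function, free of $s$, against a centred normal density. So it extends holomorphically to $\operatorname{Re}s>0$, and is bounded there by $C(|s|/\operatorname{Re}s)^N$ for some $N$.

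For $f$ with $\widehat f\in C_c^\infty(\mathbb R^k)$, (2.2) and analytic continuation allow us to define

$$T(f;s)=\sum_{i\in J}\int W_i\,P_i^{-1}f\,dy=-\sum_{j\in J'}\int W_j\,P_j^{-1}f\,dy.$$

For $j\in J'$, the operator $P_j^{-1}$ does not involve $s$. So the second expression is polynomially bounded in every half-plane $\operatorname{Re}s\ge\delta>0$.

For $i\in J$, $P_i^{-1}$ is the Fourier multiplier $e^{sv_i\xi_i^2/2}$. Suppose $\widehat f$ is supported in $\{|\xi|\le\rho\}$, with $\rho\ge2$. On the line $\operatorname{Re}s=\rho^{-2}$, the first expression is at most

$$C\rho^{2N+k}|1+s|^{N+k}\|\widehat f\|_{H^k},$$

where $H^k$ is the Sobolev space. The Phragmén–Lindelöf principle gives $|T(f;1)|\le C\rho^{2N+k}\|\widehat f\|_{H^k}$. By a dyadic decomposition, $T=T(\cdot\,;1)$ extends to a tempered distribution. At $s=1$ it satisfies

$$P_JT=\sum_{i\in J}P_{J\setminus\{i\}}W_i,\qquad P_{J'}T=-\sum_{j\in J'}P_{J'\setminus\{j\}}W_j.\tag{4.2}$$

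Write $m_A(y)=\max_{l\in A}y_l$, with $m_\emptyset=-\infty$. We claim that, for every $A\subset J$,

$$P_AT=\sum_{i\in A}P_{A\setminus\{i\}}W_i\quad\text{on }\{m_{J\setminus A}<m_{J'}\}.\tag{4.3}$$

For $A=J$ this is (4.2). Suppose it holds for $A$. Let $l\in A$ and $B=A\setminus\{l\}$, and put

$$S=P_BT-\sum_{i\in B}P_{B\setminus\{i\}}W_i.$$

Then $P_lS=P_BW_l$ on the set in (4.3), whose definition does not involve $y_l$. By (2.1),

$$|P_BW_l|\le C\overline\Phi\big((m_{J'}-y_l)/\sqrt{v_l}\big).$$

Test in the variables other than $y_l$, within a region where $m_{J'}>c$, and apply Lemma 2.2(b). As $c$ is arbitrary, $S=0$ on the part of that set where $y_l<m_{J'}$. This is (4.3) for $B$.

The analogue of (4.3) holds with $J$ and $J'$ interchanged and $T$ replaced by $-T$. Taking $A=\emptyset$ in both shows that $T$ is supported on $\{m_J=m_{J'}\}$. Taking $A=\{j\}\subset J'$ shows that

$$P_jT=-W_j\quad\text{on }O_j=\{m_{J'\setminus\{j\}}<m_J\}.$$

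Consider the part of $O_j$ where $m_J$ is attained at a single index $i$. There $T$ is supported on the hyperplane $y_j=y_i$, so it is locally a finite sum of derivatives of $\delta(y_j-y_i)$. Hence $W_j/\phi_{v_j}(y_j-y_i)$ is a polynomial in $y_j-y_i$, with coefficients that are distributions in the other variables. By (2.1), it tends to zero as $y_j-y_i\to-\infty$, so it vanishes.

Thus $W_j=0$ a.e. on $O_j$. Since $P_j$ is injective, $T=0$ on $O_j$. So $T$ is supported where $m_{J'}$ is attained at least twice, a null set defined by $y_{J'}$ alone. The same is then true of $P_JT$, which by (4.2) is a bounded function. Therefore $P_JT=0$, and so $T=0$.

Both sums in (4.2) now vanish. For almost every $y_{J'}$, Lemma 4.1 with $c=m_{J'}$ gives $W_i=0$ for $i\in J$. The same argument applies to $J'$, and Lemma 2.1 completes the proof. ∎

## 5 The optimal estimator and the need for a second stage

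### 5.1 The uniformly best median unbiased estimator

Consider any of the following models:

- (I) a common unknown variance and $k=3$;
- (II) a common unknown variance, $k\ge2$, and a futility bound;
- (III) unrestricted unknown variances and $k\ge2$.

All probabilities in this subsection are conditional on the trial continuing.

Let $\widetilde S^2$ be the sum of squares, about $d_M$, of the $n$ observations on treatment $Q$. In models (I) and (II), add the within-treatment sums of squares of the dropped treatments. Let $\nu=k(n_1-1)+n_2$ in (I) and (II), and $\nu=n-1$ in (III). Assume that $\nu\ge3$. Put

$$\mathcal H=\Big\{(z,r):\ z+r\sqrt{n_2/(n_1n)}>\max\big(c,\max_{j\ne Q}\overline X_j\big)\Big\},$$

$$f_t(z,r)=\big\{\widetilde S^2+n(d_M-t)^2-n(z-t)^2-r^2\big\}_+^{(\nu-3)/2},$$

where the zeroth power is read as an indicator. Define

$$p(t)=\frac{\iint_{\mathcal H\cap\{z>d_M\}}f_t\,dz\,dr}{\iint_{\mathcal H}f_t\,dz\,dr}.$$

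This is the $p$-value of a selective $t$ test in the sense of Fithian et al. (2014).

**Theorem 5.1.** In models (I)–(III), the equation $p(t)=1-\gamma$ has almost surely a unique root $d_\gamma$, and $d_\gamma$ is $\gamma$-quantile unbiased. For every $\gamma$-quantile unbiased estimator $d$, every $\theta$ and every $a>0$,

$$\mathbb P_\theta(d_\gamma\le\mu_Q-a)\le\mathbb P_\theta(d\le\mu_Q-a),\qquad\mathbb P_\theta(d_\gamma>\mu_Q+a)\le\mathbb P_\theta(d>\mu_Q+a).$$

In particular, $d_{1/2}$ has uniformly smallest mean squared error and mean absolute error among all unconditionally median unbiased estimators.

*Proof.* The expression in braces in $f_t$ increases with $t$ when $z>d_M$, and decreases when $z<d_M$. So the integral over $\mathcal H\cap\{z>d_M\}$ increases continuously and strictly from 0 to $\infty$. The integral over the rest of $\mathcal H$ is positive and nonincreasing. Hence $p$ increases continuously and strictly from 0 to 1.

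Given $Q=i$ and continuation, the data form an exponential family. When $\mu_i=t$, a complete sufficient statistic consists of $\widetilde S^2+n(d_M-t)^2$, the means of the dropped treatments and, in (III), their sums of squares. Given this statistic, the relevant error vector is uniform on the part of a sphere in $\mathbb R^{\nu+1}$ allowed by the selection. The pooled mean $z$ and the standardized contrast $r$ between the stages then have density proportional to $f_t$ on $\mathcal H$. (If $n_2=0$, any within-treatment contrast serves as $r$.) So $p(\mu_Q)$ is uniform, and $d_\gamma$ is quantile unbiased.

The rest follows the argument of Pfanzagl (1979). By Theorem 3.1, 4.1 or 4.2, the test $I(d>t)$ of $\mu_i=t$ has size $1-\gamma$ given $Q=i$, for all values of the nuisance parameters. By completeness, it has that size given the sufficient statistic too.

The conditional likelihood ratio is monotone in $d_M$. By the Neyman–Pearson lemma, $I(d_\gamma>t)$ has the largest rejection probability among such tests when $\mu_i>t$, and the smallest when $\mu_i<t$. Take $t=\mu_i\mp a$ and average over $i$. ∎

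If $n_2\ge1$, then $\overline Y$ is median unbiased. So in models (I) and (II), the mean squared error of $d_{1/2}$ is at most $\sigma^2/n_2$.

### 5.2 Single-stage designs

**Theorem 5.2.** Let $n_2=0$. Let $\mathcal C$ be an exact confidence set, with Lebesgue measure $|\mathcal C|$, and let $d$ be a quantile unbiased estimator.

(a) In models (I)–(III), $\mathbb E_\theta|\mathcal C|=\mathbb E_\theta|d-\mu_Q|=\infty$ for every $\theta$.

(b) Let $k\ge4$, with a common unknown variance and no futility bound. Then both expectations tend to infinity as $\mu_4,\dots,\mu_k\to-\infty$, with the other parameters fixed.

Consequently, under a common unknown variance and with no futility bound, an exact confidence set with $\sup_\theta\mathbb E_\theta|\mathcal C|/\sigma<\infty$ exists if and only if $k=2$.

*Proof.* (a) Once conditional exactness is known, the argument is essentially that of Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025). Fix the variances, and let $b(t,x)$ be the probability that $t\in\mathcal C$ given $\overline X=x$. It does not depend on $\mu$. Put $m=\max(M_1(x),c)$. Since $W_1=0$, for almost all $(t,x_2,\dots,x_k)$,

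$$\int_m^\infty b(t,x)\,\frac{\phi_{v_1}(x_1-t)}{\overline\Phi((m-t)/\sqrt{v_1})}\,dx_1=\gamma.$$

Let $(x_2,\dots,x_k)$ range over a fixed ball. As $t\to-\infty$, the truncated density is at most $C|t|$, and its mass beyond $m+1$ tends to zero. Hence $\int_m^{m+1}b\,dx_1\ge1/(C|t|)$. The density of $\overline X$ under $\theta$ is bounded below on compact sets, so

$$\int_{-\infty}^0\mathbb P_\theta(t\in\mathcal C)\,dt=\infty.\tag{5.1}$$

This gives $\mathbb E_\theta|\mathcal C|=\infty$. Taking $\mathcal C=[d,\infty)$ gives $\mathbb E_\theta d_-=\infty$.

(b) Take a sequence $\mu_j^{(r)}\to-\infty$, $j\ge4$. Let $D'$ consist of the observations on the first three treatments, together with the observations on each treatment $j\ge4$ minus $\mu_j^{(r)}$. Its law depends only on $(\mu_1,\mu_2,\mu_3,\sigma)$.

Write $I(t\in\mathcal C)=b_r(D',t)$. Along a subsequence, $b_r$ converges weak-* in $L^\infty$ to a function $b$ with values in $[0,1]$.

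Let $Q'$ be the index selected among the first three treatments. Since $\mathbb P(Q\ne Q')\to0$, we have $\mathbb Eb_r(D',\mu_{Q'})\to\gamma$ for every $(\mu_1,\mu_2,\mu_3,\sigma)$. Integrating against test functions of $(\mu_1,\mu_2,\mu_3)$ gives $\mathbb Eb(D',\mu_{Q'})=\gamma$ for almost all means, at each $\sigma$.

By Remark 3.1 and the proof of (a), (5.1) holds for the randomized set defined by $b$. For each $L$,

$$\int_{-L}^0\mathbb Eb_r(D',t)\,dt\to\int_{-L}^0\mathbb Eb(D',t)\,dt.$$

So the integral in (5.1) tends to infinity along the subsequence. Since the original sequence was arbitrary, it tends to infinity outright. This proves the claim for $\mathcal C$. The claim for $d$ follows because $\mathbb E|\mu_Q|$ stays bounded.

The last assertion follows from (a), (b) and Section 2.1. ∎

## 6 Concluding Remarks

We have shown that an exact statement about the selected mean is automatically a conditional one when there are three treatments with a common unknown variance, when the variances are unknown and unequal, or when there is a futility bound. In these models the conditional median unbiased estimator is uniformly best among all median unbiased estimators.

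Without a second stage, every exact confidence set in these models has infinite expected length, and every median unbiased estimator has infinite risk. A single-stage interval of finite expected length that is valid for all parameter values must therefore be strictly conservative for some of them. One further observation on the selected treatment is enough to make the risk of $d_{1/2}$ finite.

We have not settled whether Theorem 3.1 extends to $k\ge4$ with a common variance and no futility bound; there we have only Theorem 5.2(b). Our method stops at Step 2, where we have no analogue of $\Psi_b$ when three dropped treatments are nearly tied. We also make no claim for known variances without a futility bound.
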